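\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Platoon Control Under Trip-Long Differential Privacy:\\ A Sharp Asymptotic Limit for Keyless Schemes\\ and a Five-Bit Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platoon keeps tight spacing by broadcasting the motion of its head vehicle, and the broadcast can be overheard. This paper determines how much spacing accuracy a long platoon loses when all messages of an arbitrarily long trip must be jointly $(\epsilon,\delta)$-differentially private with respect to maneuvers of total speed change $\zeta$. We consider a sampled-data platoon of $N$ identical linear followers with constant desired spacing and exact nearest-neighbor sensing of latency $\theta$. The command of the head vehicle is bounded, but its speed is not. Messages and controllers may be nonlinear, time-varying and vehicle dependent, provided that the controllers use no secret key or other secret randomness. For fixed $\epsilon\ge0$ and $0<\delta<1$, we prove that the least worst-case mean-square spacing error is $(8/\pi^2+o(1))\,\kappa\,\theta^2\zeta^2\ln N$ as $N\to\infty$, where $\kappa>0$ depends only on $(\epsilon,\delta)$. Hence no such private scheme is string stable. Shaped Gaussian noise attains the limit. We also construct a multiscale probabilistic quantizer that is $(0,\delta)$-private, sends at most five bits per sample, keeps the control inputs bounded uniformly in $N$, and bounds all spacing errors with probability one. For fixed $\delta\le3/4$ and large $N$, its error bound is optimal up to an absolute constant factor.
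\end{abstract}

\section{Introduction}
Vehicle platooning uses on-board sensors and vehicle-to-vehicle (V2V) radio to keep a string of automated vehicles at short, constant distances. Its basic requirement is string stability: spacing errors should stay bounded as the string gets longer. Identical linear controllers that look only at the preceding vehicle fail this requirement~\cite{seiler}, and related obstructions hold for wide classes of nonlinear local controllers~\cite{farnam}. The classical remedy is to broadcast the motion of the head vehicle~\cite{swaroop}. Controllers that vary along the string have also been studied~\cite{khatir,peters}.

The broadcast tells an eavesdropper how the platoon is driven. Differential privacy~\cite{dworkroth} limits such disclosure whatever the eavesdropper already knows. It has been brought to filtering and linear-quadratic control~\cite{leny,yazdani}, and it can be obtained from quantization~\cite{wang,liu} or from channel noise~\cite{ma}. Liu, Kawano and Cao~\cite{liu} protect the initial state of a Schur stable plant over an infinite horizon by quantization, and they add input noise for other plants. Zhang, Li and Lin~\cite{zll} proposed quantization as a light substitute for encryption in platoons. They showed that one probabilistically quantized release of the states is $(0,\delta)$-private, and they tuned the quantization step against an upper bound on the tracking error. These works analyze particular mechanisms. They leave open whether a platoon can remain private for a whole trip, what the best trade-off among all mechanisms is, and whether quantization can reach it.

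This paper answers these questions for a linear sampled-data platoon with constant desired spacing, exact but delayed sensing, and a head vehicle with bounded command and unrestricted speed. We allow every \emph{keyless} scheme, that is, every scheme whose control laws use no secret randomness. The answer comes from the interplay of the two channels. Sensing is private but slow: follower $i$ can learn from it only what the head vehicle did at least $i\theta$ seconds ago. Radio is fast but public, and it has to supply the last $i\theta$ seconds. A single maneuver is therefore reported on about $\ln N$ time scales, which share one privacy budget.

Our contributions are the following. First, for fixed $\epsilon\ge0$, $0<\delta<1$ and fixed physical parameters, the least worst-case mean-square spacing error of an $(\epsilon,\delta)$-private keyless scheme satisfies
\begin{equation}\label{eq:main}
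J_N^*=\Big(\frac{8}{\pi^2}+o(1)\Big)\,\kappa(\epsilon,\delta)\,\theta^2\zeta^2\ln N,\qquad N\to\infty,
\end{equation}
with $\kappa$ given by~\eqref{eq:kappa} (Theorems~\ref{thm:lower} and~\ref{thm:gauss}). Without privacy the optimum is zero. The price of privacy thus grows with the length of the platoon, although it is finite for a trip of infinite duration. Second, for $\epsilon=0$ and $\delta\le3/4$, quantization alone achieves the optimal order, with five-bit messages, bounded inputs and an error bound that holds with probability one (Theorem~\ref{thm:quant}). Finally, both channels are needed. In particular, controllers driven only by overheard messages, as in~\cite{zll}, cannot combine bounded error with any trip-long privacy of this kind (Proposition~\ref{prop:two}).

The closest mathematical problem is private continual counting~\cite{dnpr,css}. Order-tight lower bounds for it are due to Henzinger, Upadhyay and Upadhyay~\cite{huu}, Bairaktari, Dahl and Larsen~\cite{bdl}, and Harrison and Leeman~\cite{hl}. Those bounds grow with the horizon and do not apply here, because the followers also receive exact delayed data. Like~\cite{bdl,hl}, our lower bound accumulates evidence along a path in a tree, and like~\cite{hl} it evaluates one transcript against a shifted random input. The additional ingredients are a test that cancels all sensor information, obtained from Nehari's theorem, and a central limit argument that yields the exact constant. Our upper bounds adapt square-root noise shaping~\cite{fhu,kalinin} and the binary tree mechanism~\cite{dnpr,css}, and combine them with new feedback filters.

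Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:gauss} attains it with Gaussian noise. Section~\ref{sec:quant} constructs the quantizer and states the resulting trade-off. Section~\ref{sec:concl} concludes.

\textit{Notations:} The unit delay is $z$, and $\nabla=1-z$. A power series in $z$ acts by convolution on sequences that vanish at negative times. Its norm $\|\cdot\|_p$ is the $\ell_p$ norm of its coefficients, and it is \emph{stable} if its $\ell_1$ norm is finite. The standard normal distribution function is $\Phi$, and $x_+=\max(x,0)$. Conditional mutual information, in nats, is $I(\cdot\,;\cdot\mid\cdot)$.

\section{Modeling and Problem Description}\label{sec:model}

\subsection{Sensing and Communication Topology}
The platoon has a head vehicle $0$ and followers $1,\dots,N$. Vehicle $i$ has state $x_i$ and input $u_i$, which is held constant over each sampling period of length $h$. An integer argument $k$ refers to time $kh$. Each follower senses the states of its two neighbors with a delay of $D-1$ samples, where $D\ge1$. Including the hold, the \emph{latency} is $\theta=Dh$.

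At each sample the vehicles may exchange finitely many real-valued messages, without delay and over any topology. A message may be any measurable function of the sender's information and private random coins. The information of the head vehicle includes its current input. A public random seed is also available. The \emph{transcript} $M$ consists of the seed and all messages, and $M_k$ is its part up to sample $k$.

\begin{definition}[Keyless Scheme]
A keyless scheme consists of such message rules and of control laws
\begin{equation}\label{eq:law}
u_i(k)=f_{i,k}\big(M_k,\ (x_i(r))_{r\le k},\ (x_{i-1}(r),x_{i+1}(r))_{r\le k-D+1}\big),\qquad 1\le i\le N,
\end{equation}
where the $f_{i,k}$ are arbitrary measurable real functions and $x_{N+1}$ is omitted. Everything may depend on $N$.
\end{definition}

This class contains the sampled versions of the quantized controllers of~\cite{zll} under all their topologies. It also contains schemes that add noise to their messages.

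\subsection{Vehicle Longitudinal Dynamics}
We use the homogeneous feedback-linearized model of~\cite{zll}, with $x_i=(p_i,v_i,a_i)$ and inertial lag $\tau>0$:
\begin{equation}\label{eq:plant}
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=-a_i+u_i .
\end{equation}
For $t\le0$ the platoon cruises at constant speed with the desired constant spacing. We subtract this motion. Then $x_i(t)=0$ for $t\le0$, and the spacing errors are $e_i=p_{i-1}-p_i$. The impulse response from $u_i$ to $p_i$ is
\begin{equation}\label{eq:chi}
\chi(t)=t-\tau(1-e^{-t/\tau})\ \ge\ (t-\tau)_+,\qquad t\ge0 .
\end{equation}
The command $u=u_0$ of the head vehicle is an arbitrary element of $\mathcal U=\{u:\ |u(k)|\le\bar a\text{ for all }k\ge0\}$, where $\bar a>0$.

\subsection{Problem Formulation}
The eavesdropper knows the scheme and observes all of $M$. Let $\PP_u$ and $\E_u$ refer to the closed loop under the command $u$.

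\begin{definition}[Trip-Long Differential Privacy]\label{def:dp}
Commands $u,u'\in\mathcal U$ are $\zeta$-adjacent if $h\sum_k|u(k)-u'(k)|\le\zeta$. Given $\zeta>0$, a scheme is $(\epsilon,\delta)$-private if
\[
\PP_u(M\in\mathcal S)\le e^{\epsilon}\,\PP_{u'}(M\in\mathcal S)+\delta
\]
for all $\zeta$-adjacent $u,u'$ and all measurable sets $\mathcal S$.
\end{definition}

The parameter $\zeta$ is a speed. Adjacent trips differ by maneuvers of total speed change at most $\zeta$, and their positions may drift arbitrarily far apart. By the monotone class theorem, it suffices to verify the definition for every $M_k$.

Control performance is measured by
\[
J=\sup_{u\in\mathcal U}\ \max_{1\le i\le N}\ \sup_{t\ge0}\ \E_u\big[e_i(t)^2\big].
\]
A family of schemes is \emph{string stable} if $J$ is bounded in $N$. Broadcasting $u$ in the clear gives $J=0$. Let $J_N^*$ be the infimum of $J$ over all $(\epsilon,\delta)$-private keyless schemes.

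A keyless scheme can be replayed. For \emph{any} command $u$ and \emph{any} transcript $M$, equations \eqref{eq:law} and~\eqref{eq:plant} determine states $x_i(k;u,M)$, whether or not $M$ was generated under $u$. The next lemma expresses the finite speed at which sensed information travels, which is also the starting point of~\cite{farnam}.

\begin{lemma}\label{lem:cone}
If $u(k)=u'(k)$ for $k<s$, then $x_i(k;u,M)=x_i(k;u',M)$ for all $M$, all $i\ge0$ and all $k\le s+iD$.
\end{lemma}
\begin{IEEEproof}
The case $i=0$ is clear. For $i\ge1$ we use induction on $k$. Given $M$, the state $x_i(k+1)$ is determined by $x_i$ up to sample $k$ and by $x_{i\pm1}$ up to sample $k-D+1$. If $k+1\le s+iD$, then $k-D+1\le s+(i-1)D$, so the induction hypothesis covers all of these.
\end{IEEEproof}

\begin{proposition}\label{prop:two}
Every keyless scheme has the following properties.

1) If the control law of follower $1$ does not use the sensed states of its neighbors and $J<\infty$, then the scheme is not $(\epsilon,\delta)$-private for any $\epsilon\ge0$ and $\delta<1$.

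2) If no messages are sent, then $\sqrt J\ge\bar a\,(N\theta-\tau)_+^2/(2N)$.
\end{proposition}
\begin{IEEEproof}
In case 1), $p_1(t)$ is a function of $M$. Compare $u=0$ with a one-sample pulse $u'$ of area $\zeta'=\min(\zeta,\bar ah)$, for which $p_0(t)=\zeta't+O(1)$. By Chebyshev's inequality, the probability of $\{p_1(t)\le\zeta't/2\}$ tends to $1$ under $u$ and to $0$ under $u'$. Hence $\delta\ge1$.

In case 2), compare $u\equiv\bar a$ and $u\equiv-\bar a$ with the same seed. At time $N\theta$ the two values of $p_N$ agree by Lemma~\ref{lem:cone}, while those of $p_0$ differ by at least $\bar a(N\theta-\tau)_+^2$ by~\eqref{eq:chi}. Since $p_0-p_N=\sum_ie_i$, this difference is at most $2N\sqrt J$.
\end{IEEEproof}

Statement 1) is consistent with the privacy theorem of~\cite{zll}, which concerns a single release.

We now define the constant in~\eqref{eq:main}. For $V>0$ let
\[
\Psi_\epsilon(V)=\Phi\Big(\frac{1/2-\epsilon V}{\sqrt V}\Big)-e^\epsilon\,\Phi\Big(\frac{-1/2-\epsilon V}{\sqrt V}\Big).
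\]
Balle and Wang~\cite[Thm.~8]{balle} showed that adding independent $\mathcal N(0,V)$ noise to the entries of a vector with $\ell_2$-sensitivity $1$ is $(\epsilon,\delta)$-private if and only if $\Psi_\epsilon(V)\le\delta$. Allowing a random variance, put
\begin{equation}\label{eq:kappa}
\kappa(\epsilon,\delta)=\inf\big\{\E V:\ V>0\text{ is a random variable with }\E\Psi_\epsilon(V)\le\delta\big\}.
\end{equation}

\begin{lemma}\label{lem:kappa}
For $\epsilon\ge0$, the function $\kappa(\epsilon,\cdot)$ is positive, finite and continuous on $(0,1)$. For $0<\delta\le3/4$,
\[
\kappa(0,\delta)=\big(2\,\Phi^{-1}(\tfrac{1+\delta}2)\big)^{-2}.
\]
\end{lemma}
\begin{IEEEproof}
The function $\Psi_\epsilon$ is nonnegative, tends to $1$ at $0$, and tends to $0$ at $\infty$. This gives positivity and finiteness. Mixing two laws of $V$ shows that $\kappa(\epsilon,\cdot)$ is convex, hence continuous.

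With $x=1/(2\sqrt V)$ we have $\Psi_0=2\Phi(x)-1$ and $\Psi_0'=-4x^3\Phi'(x)$. So $\Psi_0$ is concave for $V\le1/12$ and convex for $V\ge1/12$. Let $\Psi_0(V_0)=\delta\le3/4$, so that $V_0>1/12$. At $V=0$ the tangent at $V_0$ has the value $\delta+x\Phi'(x)<1$, since $x\Phi'(x)<1/4$. The tangent therefore lies below $\Psi_0$ everywhere. Its slope is negative, so $\E\Psi_0(V)\le\delta$ implies $\E V\ge V_0$.
\end{IEEEproof}

\section{Fundamental Limit}\label{sec:lower}
This section proves the lower bound in~\eqref{eq:main}. From the spacing errors we build statistics, called probes, that detect a maneuver on a given range of time scales. We then show that probes on separate ranges can be treated as independent.

\subsection{Probes That Cancel the Sensor Information}
We use two classical results. The first is Nehari's theorem for vector sequences~\cite{page},~\cite[Ch.~2]{peller}. Let $(\gamma(r))_{r\ge0}$ be a finitely supported sequence of vectors, and let $(\Gamma g)(r)=\sum_{k\ge0}\gamma(r+k)g(k)$, $r\ge0$, act on scalar $\ell_2$ sequences. Then $\gamma$ extends to $r\in\mathbb Z$ as the Fourier coefficients of a vector function whose Euclidean norm is essentially bounded by $\|\Gamma\|$. If $\gamma$ is real, taking real parts gives a real extension. The second result~\cite[Thm.~319]{hlp} is that the kernel $x/(x+y)^2$ defines an operator on $L^2(0,\infty)$ of norm at most
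\begin{equation}\label{eq:hilbert}
\int_0^\infty\frac{y^{-1/2}}{(1+y)^2}\,dy=\frac\pi2 .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $\ell,q,n,R$ be positive integers with $R+\tau/h<q<n$ and $n\ell\le N$. There are real weights $w_j(r)$ such that, for every keyless scheme, the probe
\[
Z(s;u,M)=\sum_{j=1}^{\lceil n\ell/D\rceil}\ \sum_{r\le n\ell}w_j(r)\,e_j(s+r;u,M)
\]
has the following properties for all $u$ and $M$.

1) If $u'-u$ is nonnegative, is supported on the samples in $[s,s+R\ell)$, and has area $h\sum_k(u'(k)-u(k))=\zeta$, then
\begin{equation}\label{eq:mu}
Z(s;u',M)-Z(s;u,M)\ \ge\ \mu:=h\zeta\Big(1-\frac{R+\tau/h}{q}\Big)\ln\frac nq .
\end{equation}

2) For every integer $T\ge1$,
\[
\sum_{s\le T}Z(s;u,M)^2\le\Big(1+\frac{5D}q\Big)^4\frac{\pi^2}{8D^2}\sum_{j=1}^{n\ell}\frac1{j+\ell}\sum_{k=1}^{T+n\ell}e_j(k;u,M)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $m(r)=r^{-2}$ for $q\ell\le r\le n\ell$, and let $m(r)=0$ otherwise. For $r\ge0$ define the vector $\gamma(r)$ by
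\[
\gamma_j(r)=\sqrt{j+\ell}\ m\big(r+(j-1)D+1\big),\qquad 1\le j\le\lceil n\ell/D\rceil .
\]
Since $\sum_{j\le\lceil t/D\rceil}(j+\ell)\le(t+3D\ell)^2/(2D^2)$, the associated operator satisfies
\[
\|\Gamma g\|_2^2\le\frac1{2D^2}\sum_{t\ge1}\Big|\sum_{k\ge0}(t+3D\ell)\,m(t+k)\,g(k)\Big|^2 .
\]
Let $x\in[t+3D\ell,\,t+3D\ell+1)$ and $y\in[k,k+1)$. If $m(t+k)\ne0$, then $x+y\le t+k+5D\ell\le(1+5D/q)(t+k)$. Hence in all cases
\[
0\le(t+3D\ell)\,m(t+k)\le(1+5D/q)^2\,\frac{x}{(x+y)^2}.
\]
Applying~\eqref{eq:hilbert} to the step function $|g(\lfloor y\rfloor)|$ gives $\|\Gamma\|^2\le(1+5D/q)^4\pi^2/(8D^2)$.

Extend $\gamma$ by Nehari's theorem and set $w_j(r)=\gamma_j(r-(j-1)D-1)/\sqrt{j+\ell}$. Then
\begin{equation}\label{eq:w}
w_j(r)=m(r)\quad\text{for all } r>(j-1)D .
\end{equation}
In particular, $w_j(r)=0$ for $r>n\ell$. The sum defining $Z$ is finite because $e_j(k)=0$ for $k\le0$.

For $s\le T$, the probe is unchanged if the errors after sample $T+n\ell$ are set to zero. It is the correlation of $\gamma$ with the vector sequence whose entries are $e_j(k+(j-1)D+1)/\sqrt{j+\ell}$. Parseval's identity gives statement 2).

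For statement 1), replace $u$ by $u'$ and keep $M$. By Lemma~\ref{lem:cone}, the terms with $r\le0$ do not change. Fix $1\le r\le n\ell$ and let $i=\lceil r/D\rceil$. At sample $s+r$ the vehicles $i,i+1,\dots,N$ are unaffected, so the terms with $j>i$ do not change. By~\eqref{eq:w}, the terms with $j\le i$ add up to $m(r)(p_0-p_i)(s+r)$, in which only $p_0$ changes. By~\eqref{eq:chi}, $p_0(s+r)$ increases by at least $h\zeta(r-R\ell-\tau/h)$. For $r\ge q\ell$ this is at least $h\zeta r(1-(R+\tau/h)/q)$. Finally, $\sum_rr\,m(r)\ge\ln(n/q)$.
\end{IEEEproof}

\subsection{Decoupling the Time Scales}
Consider an ordered tree in which each internal node has $R$ children. The leaves have level $1$ and the root has level $B+1$. A node is \emph{to the left of} $v$ if it lies in the subtree of an earlier sibling of $v$ or of an earlier sibling of an ancestor of $v$. The next lemma is a one-sided tree version of the conditioning argument in~\cite{montanari,raghavendra}.

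\begin{lemma}\label{lem:tree}
Let each node $v$ other than the root carry a random variable $Y_v$ with at most $A$ values. For a given leaf, let $Y_1,\dots,Y_B$ be the variables on its path, indexed by level, and let $W$ collect the variables to its left. Then for some leaf the law of $(W,Y_1,\dots,Y_B)$ is within total variation distance $\sqrt{B\ln A/(2R)}$ of the law that has the same marginals of each $(W,Y_b)$ and makes the $Y_b$ independent given $W$.
\end{lemma}
\begin{IEEEproof}
The relative entropy between the two laws is $\sum_{b=2}^BI(Y_b;Y_1,\dots,Y_{b-1}\mid W)$. Fix a node $v$ of level $b$. Let $W_v$ collect the variables to its left, and let $\mathcal T_j$ collect those in the subtree of its $j$th child. If the path passes through that child, then $W$ consists of $W_v,\mathcal T_1,\dots,\mathcal T_{j-1}$ and a part of $\mathcal T_j$. The variables $Y_1,\dots,Y_{b-1}$ also belong to $\mathcal T_j$. The chain rule gives
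\[
I(Y_b;Y_1,\dots,Y_{b-1}\mid W)\le I(Y_v;\mathcal T_j\mid W_v,\mathcal T_1,\dots,\mathcal T_{j-1}).
\]
Summed over $j$, the right side is at most the entropy of $Y_v$, hence at most $\ln A$. The average of the relative entropy over all leaves is therefore at most $B\ln A/R$. Pinsker's inequality completes the proof.
\end{IEEEproof}

\subsection{Lower Bound on the Spacing Error}
\begin{theorem}\label{thm:lower}
Fix $\epsilon\ge0$, $0<\delta<1$ and the parameters $\zeta,\bar a,h,D,\tau$. The optimum over all $(\epsilon,\delta)$-private keyless schemes satisfies
\[
\liminf_{N\to\infty}\frac{J_N^*}{\ln N}\ \ge\ \frac8{\pi^2}\,\kappa(\epsilon,\delta)\,\theta^2\zeta^2 .
\]
\end{theorem}
\begin{IEEEproof}
Let $\kappa'$ be any finite number larger than $\liminf_N\pi^2J_N^*/(8\theta^2\zeta^2\ln N)$. We show that $\kappa(\epsilon,\delta)\le\kappa'$. Choose private schemes along a sequence $N\to\infty$ on which $\pi^2J/(8\theta^2\zeta^2\ln N)$ has a limit below $\kappa'$. Fix an integer $B\ge2$ and put
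\[
R=B^2,\quad Q=\lceil B^{3/4}\rceil,\quad n=\lfloor N^{1/(B+1)}\rfloor,\quad q=\lceil\ln N\rceil,\quad K=\lceil3\log_2N\rceil .
\]
Below, $N$ belongs to the sequence and is sufficiently large in terms of $B$. In particular, $R+\tau/h<q<n$ and $K\ge B$.

\emph{Step 1: A nearly shift-invariant command.} For $1\le j\le2^K$, let block $j$ consist of the samples in $[(j-1)n,jn)$. To the dyadic subintervals $\mathcal I$ of $\{1,\dots,2^K\}$ attach independent variables $\xi_{\mathcal I}$, uniform on $[-K^2\zeta,K^2\zeta]$. Put $S_0=0$ and $S_j=\sum_{\mathcal I\ni j}\xi_{\mathcal I}$. Let $u=(S_j-S_{j-1})/(nh)$ on block $j$, and let $u=0$ after the last block. Draw $M$ from $\PP_u$.

Let $u^+$ be obtained by adding the pulse $\zeta/(nh)$ to $u$ on one block $j_0$, chosen independently of $(u,M)$. Both commands have size $O(K^3\zeta/(nh))=o(1)$, so they lie in $\mathcal U$, and they are $\zeta$-adjacent. The pulse adds $\zeta$ to $S_j$ for $j\ge j_0$. This index set is a disjoint union of at most $K+1$ dyadic intervals, so the pulse amounts to shifting at most $K+1$ of the $\xi_{\mathcal I}$ by $\zeta$. Given $j_0$, the laws of $u^+$ and $u$ are thus within total variation distance $(K+1)/(2K^2)\le1/B$. Applying privacy for each fixed $u$, and then this estimate, we obtain
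\begin{equation}\label{eq:transfer}
\E\,\varphi(u^+,M)\le e^\epsilon\,\E\,\varphi(u,M)+\delta+e^\epsilon/B
\end{equation}
for every measurable $\varphi$ with values in $[0,1]$. By conditioning, both $\varphi$ and $j_0$ may depend on a further variable that is independent of $(u,M)$.

\emph{Step 2: A tree of probes.} We give each node $v$ of the tree a position $s_v$. The position of the root is uniform on $\{1,\dots,N^2\}$ and independent of $(u,M)$. A node of level $b\ge2$ at position $s$ has its children at $s+jn^b$, $0\le j<R$. A node $v$ of level $b\le B$ owns the interval $[s_v,s_v+n^{b+1})$. The intervals of its children are consecutive and fill $[s_v,s_v+Rn^b)$, which lies inside its own interval. Attach to $v$ the variable
\[
X_v=Z(s_v;u,M)/\mu,
\]
where $Z$ is the probe of Lemma~\ref{lem:probe} with $\ell=n^b$. The number $\mu$ is the same at all levels.

All intervals end by sample $N^2+RN$. Average statement 2) of Lemma~\ref{lem:probe} over the root position, and use $\E e_j(k)^2\le J$ and $\sum_{j\le n\ell}1/(j+\ell)\le\ln(1+n)$. Since $\mu=(1+o(1))h\zeta\ln n$ as $N\to\infty$, this gives
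\begin{equation}\label{eq:X}
\E X_v^2\le(1+o(1))\frac{\pi^2J}{8\theta^2\zeta^2\ln n}\le(B+1)\kappa' .
\end{equation}
Let $Y_v$ be $\lfloor X_v\rfloor$ clipped to $[-Q,Q]$. Choose a leaf by Lemma~\ref{lem:tree} with $A=2Q+1$, and write $X_b,Y_b$ for the variables on its path. Define
\[
G=\frac1B\sum_{b=1}^B\big(Y_b-\E[Y_b\mid W]\big),\qquad V=\frac1{B^2}\sum_{b=1}^B\operatorname{Var}(Y_b\mid W).
\]
Since $|Y_b|\le|X_b|+1$, it follows from~\eqref{eq:X} that
\begin{equation}\label{eq:V}
\E V\le\big(\sqrt{(B+1)\kappa'}+1\big)^2/B .
\end{equation}

\emph{Step 3: The effect of a pulse.} Let $j_0$ be the first block that starts at or after the position of the chosen leaf. A superscript $+$ will mark a variable recomputed from $(u^+,M)$, with the same conditional-mean functions of $W$.

A probe to the left of the leaf reads no sample later than the start of the pulse. Hence $W^+=W$ by Lemma~\ref{lem:cone}. For the node $v$ of level $b$ on the path, the pulse lies in $[s_v,s_v+Rn^b)$. Hence $X_b^+\ge X_b+1$ by~\eqref{eq:mu}. Thus $Y_b^+\ge Y_b$ always, and $Y_b^+\ge Y_b+1$ if $|X_b|<Q$. If $\rho$ is the fraction of levels with $|X_b|\ge Q$, then
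\begin{equation}\label{eq:G}
G^+\ge G+1-\rho,\qquad \E\rho\le(B+1)\kappa'/Q^2 .
\end{equation}

\emph{Step 4: Gaussian approximation.} Fix $\eta>0$, put $V'=V+\eta$, and let
\[
f_W(x)=\Phi\big((x-\tfrac12-\epsilon V')/\sqrt\eta\big).
\]
This function is increasing, with $|f_W'|\le\eta^{-1/2}$ and $|f_W'''|\le\eta^{-3/2}$. Apply~\eqref{eq:transfer} to $\varphi=f_W(G)$, defined arbitrarily at values of $W$ that have probability zero. With~\eqref{eq:G} we get
\begin{equation}\label{eq:test}
\E f_W(G+1)-e^\epsilon\,\E f_W(G)\le\delta+e^\epsilon/B+\eta^{-1/2}(B+1)\kappa'/Q^2 .
\end{equation}
Making the $Y_b$ independent given $W$ changes each expectation by at most $\sqrt{\ln(2Q+1)/(2B)}$. Given $W$, the variable $G$ is then a sum of independent centered terms, each bounded by $2Q/B$, with total variance $V$. Replace these terms one at a time by centered Gaussian variables of the same variances. By Taylor's formula, as in Lindeberg's proof of the central limit theorem, each expectation changes by at most $\eta^{-3/2}(Q/B)\,\E V$. If $G$ is conditionally $\mathcal N(0,V)$, then
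\[
\E[f_W(G+c)\mid W]=\Phi\big((c-\tfrac12-\epsilon V')/\sqrt{V'}\big),
\]
and the left side of~\eqref{eq:test} equals $\E\Psi_\epsilon(V')$.

All these error bounds tend to zero as $B\to\infty$, uniformly in the admissible $N$. Together with~\eqref{eq:V}, we have found for each $B$ a positive random variable $V'$ such that, as $B\to\infty$,
\[
\E\Psi_\epsilon(V')\le\delta+o(1),\qquad \E V'\le\kappa'+\eta+o(1).
\]
By~\eqref{eq:kappa} and the continuity in Lemma~\ref{lem:kappa}, $\kappa(\epsilon,\delta)\le\kappa'+\eta$. Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
The speed $v_0$ is an average of past values of $\int_0^t u$. The commands in the proof therefore keep the head vehicle within $O(\zeta\ln^3N)$ of its cruising speed, and the theorem remains true for this smaller class. Some growth of the speed range is necessary. If $|v_0|\le\bar v$ with $\bar v$ fixed, each follower can repeat the motion of its predecessor $\theta$ seconds later, which gives $|e_i|\le\theta\bar v$ without radio. The steady-state spacing of that policy depends on the speed.
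\end{remark}

\begin{remark}
Secret randomness is excluded from~\eqref{eq:law} because it permits encryption. A vehicle could even pass a key to its neighbor through its own motion. If the head vehicle alone transmits, using only its command and its coins, then independent coins of the followers can be added to the public seed without affecting privacy. In that architecture Theorem~\ref{thm:lower} also covers randomized controllers.
\end{remark}

\section{Gaussian Perturbation}\label{sec:gauss}
This section attains the lower bound. We first introduce a controller structure that is used again in Section~\ref{sec:quant}. In both designs the followers never transmit.

\subsection{Distributed Controller}
Let $r_i=p_i+\tau v_i$, so that $\ddot r_i=u_i$. At the sampling instants define
\[
y_i=r_i+\tfrac h2\dot r_i,\qquad U_i=h^2u_i,\qquad g_i=y_{i-1}-y_i .
\]
The signal $g_i$ is a fixed linear function of the relative state $x_{i-1}-x_i$. Integration over one period gives $y_i(k+1)-y_i(k)=h\dot r_i(k+1)$, and hence
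\begin{equation}\label{eq:di}
\nabla^2y_i=zU_i .
\end{equation}
Adjacent commands satisfy $\|U_0-U_0'\|_1\le h\zeta$.

Call the filters $P_j=z^j\tilde P_j$, $0\le j\le ND$, \emph{admissible} if $P_0=1$ and the series $\tilde P_j$, $1/\tilde P_j$ and $(P_{j-1}-P_j)/\nabla^2$ are stable for $j\ge1$. Let $\hat U(k)$ be a function of $M_k$. Define $\hat y$ by $\nabla^2\hat y=z\hat U$, and put $\nu=y_0-\hat y$. Follower $i$ combines the public feedforward term $\hat U$ with feedback from its own gap:
\begin{equation}\label{eq:ctrl}
U_i=\hat U+\frac{\nabla^2T_i}{z(1-T_i)}\,g_i,\qquad T_i=\frac{P_{iD}}{P_{(i-1)D}} .
\end{equation}

\begin{lemma}\label{lem:ctrl}
For admissible filters, \eqref{eq:ctrl} has the form~\eqref{eq:law}, each follower's loop is internally stable, and
\begin{equation}\label{eq:gap}
y_i=\hat y+P_{iD}\,\nu,\qquad g_i=\sum_{j=(i-1)D+1}^{iD}(P_{j-1}-P_j)\,\nu .
\end{equation}
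At every real time $t$, the error $e_i(t)$ is a convex combination of the samples $g_i(k)$ with deterministic weights.
\end{lemma}
\begin{IEEEproof}
The series $T_i$ is divisible by $z^D$, so~\eqref{eq:ctrl} uses $g_i$ only up to sample $k-D+1$. The four closed-loop maps are $T_i$, $1-T_i$, $\nabla^2T_i/z$ and $z(1-T_i)/\nabla^2$, and admissibility makes them stable. By~\eqref{eq:di} and~\eqref{eq:ctrl}, $(1-T_i)(y_i-\hat y)=T_ig_i$. This means $y_i-\hat y=T_i(y_{i-1}-\hat y)$, which gives~\eqref{eq:gap}.

At time $(k+\lambda)h$ with $0\le\lambda\le1$, direct integration gives
\[
r_i=\tfrac{(1-\lambda)^2}2\,y_i(k-1)+\big(\tfrac12+\lambda-\lambda^2\big)\,y_i(k)+\tfrac{\lambda^2}2\,y_i(k+1).
\]
The weights are nonnegative and sum to one. Moreover, $\tau\dot p_i+p_i=r_i$, so $p_i$ is an exponential average of past values of $r_i$. None of these weights depends on $i$, which proves the last claim.
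\end{IEEEproof}

\subsection{Optimal Noise Shaping}
Write $\nabla^{-1/2}=\sum_{n\ge0}c_nz^n$. The sequence $c_n=4^{-n}\binom{2n}n$ is positive, decreasing and convex, and $c_n^2\le1/(\pi n)$ for $n\ge1$. Differentiation gives $z\nabla^{-3/2}=\sum_n2nc_nz^n$.

Put $\bar N=ND$, and let $H$ be the Taylor polynomial of $\nabla^{1/2}$ of degree $\bar N$. This truncated square root is known from private counting and learning~\cite{fhu,kalinin}. Its constant term is $1$, its other coefficients are negative, and $H(1)=c_{\bar N}$. The public seed is a positive random variable $V$ with $\E\Psi_\epsilon(V)\le\delta$. The head vehicle broadcasts
\begin{equation}\label{eq:msg}
\hat U=U_0-H\xi,
\end{equation}
where, given $V$, the private variables $\xi(k)$ are independent and centered Gaussian with variance $Vh^2\zeta^2\|1/H\|_2^2$. The followers use~\eqref{eq:ctrl} with
\begin{equation}\label{eq:filters}
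P_j=1-\frac{F_j}F,\qquad F=\frac{zH}{\nabla^2},\qquad F_j=\sum_{n\ge1}2nc_n\min\Big(1,\frac{j^2}{n^2}\Big)z^n .
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $N\ge1$, $\epsilon\ge0$ and $0<\delta<1$. The filters~\eqref{eq:filters} are admissible, and the resulting keyless scheme is $(\epsilon,\delta)$-private with $J\le(8/\pi^2)\,\E[V]\,\theta^2\zeta^2(\ln(ND)+8)$. Consequently,
\[
J_N^*\le\frac8{\pi^2}\,\kappa(\epsilon,\delta)\,\theta^2\zeta^2\big(\ln(ND)+8\big).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Privacy.} Given $V$, the messages are a causal function of $U_0/H-\xi$. For adjacent commands, $\|(U_0-U_0')/H\|_2\le h\zeta\|1/H\|_2$. Given $V$, the messages are therefore $(\epsilon,\Psi_\epsilon(V))$-private. Averaging over $V$ gives $(\epsilon,\delta)$-privacy.

\emph{Admissibility.} The coefficients $F(n)$ of $F$ equal $2nc_n$ for $n\le\bar N$. Since $\nabla^2F=zH$, they form a concave sequence on $n\ge0$ whose increments tend to $c_{\bar N}$. Let $1\le j\le\bar N$. The coefficients of $F-F_j$ vanish for $n\le j$. For $n\ge j$ they equal $F(n)-2j^2c_n/n$. The subtracted sequence is convex and tends to zero, so the difference is concave on $n\ge j$, again with increments tending to $c_{\bar N}$. Therefore
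\[
\nabla^2(F-F_j)=z^{j+1}H_j,\qquad H_j=\alpha_0-\sum_{k\ge1}\alpha_kz^k,
\]
where $\alpha_k\ge0$ and $\alpha_0-\sum_{k\ge1}\alpha_k=c_{\bar N}>0$. By the Neumann series, $H_j$ has a stable inverse, and so does $H$. Now $P_j=z^jH_j/H$. Also $(P_{j-1}-P_j)/\nabla^2=(F_j-F_{j-1})/(zH)$ is stable, because the coefficients of $F_j$ are $O(n^{-3/2})$. Finally, $F_0=0$ gives $P_0=1$.

\emph{Accuracy.} We have $\nu=F\xi$, so $(P_{j-1}-P_j)\nu=(F_j-F_{j-1})\xi$. By the convexity of $x^{-3}$,
\[
\|F_j-F_{j-1}\|_2^2=(2j-1)^2\sum_{n\ge j}\frac{4c_n^2}{n^2}\le\frac{4(2j-1)^2}\pi\int_{j-1/2}^\infty\frac{dx}{x^3}=\frac8\pi .
\]
The Neumann series shows that the $n$th coefficient of $1/H$ lies in $[0,c_n]$. These coefficients sum to $1/c_{\bar N}$, so those with $n>\bar N$ contribute at most $1$ to $\|1/H\|_2^2$. Hence
\[
\|1/H\|_2^2\le1+\sum_{n=0}^{\bar N}c_n^2\le2+\frac{1+\ln\bar N}\pi\le\frac{\ln\bar N+8}\pi .
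\]
By~\eqref{eq:gap} and the triangle inequality, $\E g_i(k)^2\le D^2(8/\pi)\,\E[V]\,h^2\zeta^2\|1/H\|_2^2$. Lemma~\ref{lem:ctrl} and Jensen's inequality transfer this bound to $e_i(t)$. Taking the infimum over the law of $V$ completes the proof.
\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:gauss} together prove~\eqref{eq:main}.

\section{Probabilistic Quantization}\label{sec:quant}
The Gaussian scheme sends real numbers, and its spacing errors and inputs have unbounded support. This section removes these drawbacks with a scheme whose only randomness is that of a quantizer.

\subsection{Multiscale Quantizer for Platoon Control}
For $x\in\mathbb R$, let $\mathcal Q(x)$ be the random integer with
\begin{equation}\label{eq:Q}
\PP\big(\mathcal Q(x)=m\big)=\cos^2\frac{\pi(x-m)}2\quad\text{for the integers $m$ with }|x-m|<1 .
\end{equation}
Like the quantizer of~\cite{zll}, it rounds to one of the two neighboring levels, but its probabilities are not linear in $x$. Squared-cosine laws are known to minimize Fisher information under a support constraint~\cite{farokhi}, and they underlie the rounding scheme of~\cite{kindler}.

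\begin{lemma}\label{lem:Q}
If the entries of two finite vectors $x,x'$ are quantized independently, the laws of the results are within total variation distance $\frac\pi2\|x-x'\|_2$.
\end{lemma}
\begin{IEEEproof}
As a scalar input varies, the vector of square roots of the probabilities~\eqref{eq:Q} moves continuously on the unit sphere with speed $\pi/2$. The inner product of two such vectors is therefore at least $1-\pi^2(x_k-x_k')^2/8$. These inner products lie in $[0,1]$ and multiply under independence. Their product $\beta$ is thus at least $1-\pi^2\|x-x'\|_2^2/8$. By the Cauchy--Schwarz inequality, the total variation distance is at most $\sqrt{1-\beta^2}\le\sqrt{2(1-\beta)}$.
\end{IEEEproof}

\emph{Encoder.} Set
\begin{equation}\label{eq:par}
L=\lceil\log_2(ND)\rceil,\qquad n_0=\Big\lceil\frac{\pi\zeta\sqrt{L+1}}{2\delta\bar ah}\Big\rceil,\qquad n_l=2^ln_0,\qquad\Delta=\bar ah^2n_0 .
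\end{equation}
For $0\le l\le L$ and $j\ge1$, the head vehicle computes at sample $jn_l$ the normalized second difference
\begin{equation}\label{eq:Xlj}
X_{l,j}=\frac{y_0(jn_l)-2y_0((j-1)n_l)+y_0((j-2)n_l)}{n_l\Delta}
=\frac1\Delta\sum_{k\ge0}\Big(1-\Big|\frac k{n_l}-j+1\Big|\Big)_+U_0(k).
\end{equation}
The second expression follows from~\eqref{eq:di}. The head vehicle then draws $\hat X_{l,j}=\mathcal Q(X_{l,j})$ with fresh private coins.

For a sequence $(x_j)_{j\ge1}$ let $(\mathcal Cx)_j=(x_{2j}+2x_{2j-1}+x_{2j-2})/2$, with $x_0=0$. The identity $(1-z^2)^2=(1+z)^2(1-z)^2$ gives $X_{l+1}=\mathcal CX_l$. Every rounding error is less than $1$, so
\begin{equation}\label{eq:six}
\big|\hat X_{l+1,j}-(\mathcal C\hat X_l)_j\big|<3 .
\end{equation}
Given level $l$, the integer $\hat X_{l+1,j}$ is thus determined by its residue modulo $6$. Also $|X_{0,j}|\le1$, so $\hat X_{0,j}\in\{-1,0,1\}$.

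Packet $m\ge1$ is sent at sample $mn_0$ and contains $\hat X_{0,m}$. Write $m=(2j+1)2^{l-1}$ with $l\ge1$ and $j\ge0$. If $l\le L$ and $j\ge1$, the packet also contains $\hat X_{l,j}$ modulo $6$. A packet takes at most $18$ values, so five bits suffice. The lower-level values needed in~\eqref{eq:six} are sent in earlier packets. Hence every follower knows $\hat X_{l,j}$ by sample $(j+\frac12)n_l$.

\emph{Decoder.} Fix once and for all a $C^2$ function $\Theta$ with $\Theta(x)=0$ for $x\le1$ and $\Theta(x)=x+1$ for $x\ge2$. Define
\begin{equation}\label{eq:dec}
(\mathcal A_lx)(k)=n_l\Delta\sum_{j\ge1}x_j\,\Theta\Big(\frac k{n_l}-j\Big),\qquad
\hat y=\mathcal A_L\hat X_L+\sum_{l=0}^{L-1}(\mathcal A_l-\mathcal A_{l+1}\mathcal C)\hat X_l ,
\end{equation}
and let $\hat U(k)=\hat y(k+1)-2\hat y(k)+\hat y(k-1)$.

\emph{Feedback.} The followers use~\eqref{eq:ctrl} with the rational filters
\begin{equation}\label{eq:rat}
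P_j=z^j\,\frac{1+3j\nabla}{(1+j\nabla)^2}.
\end{equation}
Each $T_i$ is then a delay of $D$ samples followed by a filter of order at most three.

\subsection{Stability and Privacy Analysis}
\begin{lemma}\label{lem:rat}
The filters~\eqref{eq:rat} are admissible, and for $j\ge1$,
\[
\|P_j\|_1\le5,\qquad\|P_{j-1}-P_j\|_1\le\frac{28}j,\qquad\Big\|\frac{P_{j-1}-P_j}{\nabla^2}\Big\|_1\le7j .
\]
\end{lemma}
\begin{IEEEproof}
For $c\ge0$, the series $1/(1+c\nabla)$ has nonnegative coefficients that sum to $1$. So $\tilde P_j$ and $1/\tilde P_j$ are stable. Put $\alpha=1/(1+(j-1)\nabla)$ and $\beta=1/(1+j\nabla)$. Then $\tilde P_j=3\beta-2\beta^2$, which gives the first bound. Using $\alpha-\beta=\nabla\alpha\beta$, we find
\[
P_{j-1}-P_j=z^{j-1}\big(\tilde P_{j-1}-\tilde P_j+\nabla\tilde P_j\big)=z^{j-1}\,\nabla\beta\,\big[(1-\alpha)(1+2\alpha)+2(1-\beta)(1+\alpha)\big].
\]
The bracket has norm at most $14$, and $\nabla\beta=(1-\beta)/j$ has norm at most $2/j$. This gives the second bound. Substituting $1-\alpha=(j-1)\nabla\alpha$ and $1-\beta=j\nabla\beta$ in the bracket gives the third.
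\end{IEEEproof}

\begin{theorem}\label{thm:quant}
Let $N\ge1$ and $0<\delta<1$. The scheme \eqref{eq:par}--\eqref{eq:rat} is keyless and $(0,\delta)$-private, and it broadcasts five bits every $n_0$ samples. There is an absolute constant $C$ such that for every $u\in\mathcal U$, with probability one, for all $1\le i\le N$ and $t\ge0$,
\begin{equation}\label{eq:sure}
|e_i(t)|\le C\theta\Big(\bar ah+\frac\zeta\delta\sqrt{\ln(2ND)}\Big),\qquad|u_i(t)|\le C\bar a .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Below, $C$ denotes constants that depend only on the fixed function $\Theta$.

\emph{Privacy.} For fixed $l$ and $k$, the weights of $U_0(k)$ in the sum in~\eqref{eq:Xlj} add up to $1$ over $j$. For adjacent commands, each level therefore changes by at most $h\zeta/\Delta$ in $\ell_1$. The whole array changes by at most $\sqrt{L+1}\,h\zeta/\Delta\le2\delta/\pi$ in $\ell_2$. Each $M_k$ is a function of finitely many $\hat X_{l,j}$, so Lemma~\ref{lem:Q} gives $(0,\delta)$-privacy.

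\emph{Causality.} Expanding the definition of $\mathcal C$ gives
\begin{equation}\label{eq:wave}
\big((\mathcal A_l-\mathcal A_{l+1}\mathcal C)x\big)(k)=n_l\Delta\sum_{j\ge1}x_j\,\psi_j\Big(\frac k{n_l}-j\Big),\qquad
\psi_j(s)=\begin{cases}\Theta(s)-2\Theta(\frac{s-1}2),&j\text{ odd},\\[2pt]\Theta(s)-\Theta(\frac s2)-\Theta(\frac s2-1),&j\text{ even}.\end{cases}
\end{equation}
Both functions are $C^2$ and vanish outside $[1,6]$. Hence $\hat y(k+1)$ involves $\hat X_{l,j}$ only if $k\ge(j+1)n_l$, when this value is already known. So $\hat U(k)$ is a function of $M_k$, and Lemma~\ref{lem:ctrl} applies.

\emph{Accuracy.} If $\hat X$ is replaced by $X$ in~\eqref{eq:dec}, the sum telescopes to $\mathcal A_0X_0$. Therefore $\nu=\nu_*+\sum_{l=0}^L\nu_l$, where
\[
\nu_*=y_0-\mathcal A_0X_0,\qquad\nu_l=(\mathcal A_l-\mathcal A_{l+1}\mathcal C)(X_l-\hat X_l)\ \ (l<L),\qquad\nu_L=\mathcal A_L(X_L-\hat X_L).
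\]
Since $|X_{l,j}-\hat X_{l,j}|<1$, formula~\eqref{eq:wave} gives, for $l<L$,
\begin{equation}\label{eq:levels}
\|\nu_l\|_\infty\le C\Delta n_l,\qquad\|\nabla^2\nu_l\|_\infty\le C\Delta/n_l .
\end{equation}
The second bound also holds for $l=L$, because $\Theta''$ has compact support.

The term $\nu_*$ obeys both bounds with $l=0$. For the second bound, use $|\nabla^2y_0|\le\bar ah^2=\Delta/n_0$ and $|X_{0,j}|\le1$. For the first, the piecewise linear interpolant of $y_0$ on the grid $n_0\mathbb Z$ is $n_0\Delta\sum_jX_{0,j}(k/n_0-j+1)_+$. It differs from $y_0$ by at most $\bar ah^2n_0^2=\Delta n_0$. It differs from $\mathcal A_0X_0$ by at most $C\Delta n_0$, because $\Theta(s)-(s+1)_+$ has compact support.

Lemma~\ref{lem:rat} and~\eqref{eq:levels} now give, for $1\le j\le ND$,
\[
\|(P_{j-1}-P_j)\nu\|_\infty\le C\Delta\Big(\sum_{l\ge0}\min\Big(\frac{n_l}j,\frac j{n_l}\Big)+\frac j{n_L}\Big)\le5C\Delta,
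\]
since the sum is at most $4$ and $n_L\ge ND$. By Lemma~\ref{lem:ctrl}, $|e_i(t)|\le5CD\Delta$. By~\eqref{eq:par}, $\Delta\le\bar ah^2+\pi h\zeta\sqrt{L+1}/(2\delta)$, which proves the first bound in~\eqref{eq:sure}.

Finally, \eqref{eq:di} and~\eqref{eq:gap} give $zU_i=zU_0-(1-P_{iD})\nabla^2\nu$. Summing~\eqref{eq:levels} over the levels yields $\|\nabla^2\nu\|_\infty\le C\Delta/n_0=C\bar ah^2$. Since $\|1-P_{iD}\|_1\le6$, the second bound follows.
\end{IEEEproof}

\begin{remark}
If the desired clearance exceeds the first bound in~\eqref{eq:sure}, no collision ever occurs. The messages do not depend on the initial position or the cruising speed. The public reference $\hat y$ is free to drift away from the true trajectory, because the filters $P_{j-1}-P_j$ remove slow drift from the gaps.
\end{remark}

\subsection{Trade-off Between Control and Privacy}
Consider $(0,\delta)$-privacy, the notion used in~\cite{zll}, with fixed $0<\delta\le3/4$. By~\eqref{eq:main} and Lemma~\ref{lem:kappa}, the Pareto front over all keyless schemes is
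\begin{equation}\label{eq:pareto}
\sqrt{J_N^*}=(1+o(1))\,\frac{\sqrt2}{\pi}\,\frac{\theta\,\zeta\,\sqrt{\ln N}}{\Phi^{-1}\big(\frac{1+\delta}2\big)},\qquad N\to\infty .
\end{equation}
In this range $\Phi^{-1}(\frac{1+\delta}2)\le2\delta$. For large $N$, the almost sure bound~\eqref{eq:sure} is therefore within an absolute constant factor of the best root-mean-square error of any private keyless scheme, even one with unlimited bandwidth and actuation. The leading term in~\eqref{eq:pareto} does not depend on the inertial lag or on the bound $\bar a$. It depends on the vehicles only through the sensing latency $\theta$.

\section{Conclusion}\label{sec:concl}
We have found the asymptotically exact trade-off between spacing accuracy and trip-long differential privacy for keyless control of a linear constant-spacing platoon with exact delayed sensing and unrestricted head speed. The optimal mean-square error grows logarithmically with the number of vehicles. For $(0,\delta)$-privacy with $\delta\le3/4$, a five-bit probabilistic quantizer achieves the optimal order with bounded inputs and a guaranteed safety margin.

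Some questions remain open. The lower bound is asymptotic, and we have not quantified it for short platoons or optimized the constant in Theorem~\ref{thm:quant}. Each follower's loop is internally stable, but we make no claim, uniform in $N$, about sensor noise or disturbances acting on the followers. The optimal growth rate for $\delta=0$ is also undetermined.

\begin{thebibliography}{99}
\bibitem{seiler} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~10, 2004.
\bibitem{farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858.
\bibitem{swaroop} D. Swaroop and J. K. Hedrick, ``Constant spacing strategies for platooning in automated highway systems,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~121, no.~3, 1999.
\bibitem{khatir} M. E. Khatir and E. J. Davison, ``Decentralized control of a large platoon of vehicles using non-identical controllers,'' in \emph{Proc. Amer. Control Conf.}, 2004.
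\bibitem{peters} A. A. Peters, O. Mason, and R. H. Middleton, ``Leader following with non-homogeneous weights for control of vehicle formations,'' in \emph{Proc. IEEE Conf. Control Appl.}, 2016.
\bibitem{dworkroth} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
\bibitem{leny} J. Le Ny and G. J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, 2014.
\bibitem{yazdani} K. Yazdani, A. Jones, K. Leahy, and M. Hale, ``Differentially private LQ control,'' arXiv:1807.05082.
\bibitem{wang} Y. Wang and T. Ba\c{s}ar, ``Quantization enabled privacy protection in decentralized stochastic optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~7, 2023.
\bibitem{liu} L. Liu, Y. Kawano, and M. Cao, ``Design of stochastic quantizers for privacy preservation,'' arXiv:2403.03048.
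\bibitem{ma} Y. Ma, S. Spurgeon, T. Li, and B. Chen, ``To what extent can inherent communication noise guarantee privacy in distributed cooperative control?'' arXiv:2607.25564.
\bibitem{zll} K. Zhang, Z. Li, and W. Lin, ``Distributed platoon control under quantization: Stability analysis and privacy preservation,'' arXiv:2510.05959.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. STOC}, 2010.
\bibitem{css} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~3, 2011.
\bibitem{huu} M. Henzinger, J. Upadhyay, and S. Upadhyay, ``Almost tight error bounds on differentially private continual counting,'' in \emph{Proc. SODA}, 2023.
\bibitem{bdl} K. Bairaktari, M. E. Dahl, and K. G. Larsen, ``The binary tree mechanism is optimal for differentially private continual counting,'' arXiv:2607.00876.
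\bibitem{hl} C. Harrison and E. Leeman, ``Tight lower bounds for differentially private continual counting,'' arXiv:2609.17650.
\bibitem{fhu} H. Fichtenberger, M. Henzinger, and J. Upadhyay, ``Constant matters: Fine-grained error bound on differentially private continual observation,'' in \emph{Proc. ICML}, 2023.
\bibitem{kalinin} N. P. Kalinin, R. McKenna, J. Upadhyay, and C. H. Lampert, ``Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD,'' preprint, 2025.
\bibitem{balle} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{Proc. ICML}, 2018.
\bibitem{page} L. B. Page, ``Bounded and compact vectorial Hankel operators,'' \emph{Trans. Amer. Math. Soc.}, vol.~150, 1970.
\bibitem{peller} V. V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
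\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{raghavendra} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{farokhi} F. Farokhi and H. Sandberg, ``Ensuring privacy with constrained additive noise by minimizing Fisher information,'' \emph{Automatica}, vol.~99, 2019.
\bibitem{kindler} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, ``Spherical cubes and rounding in high dimensions,'' in \emph{Proc. FOCS}, 2008.
\end{thebibliography}

\end{document}
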